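# KAPLAN with Frailty: Exact Minimax Rates for Kolmogorov-Arnold Hazards with Omitted Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazard models are fitted to incomplete lists of risk factors, and a hazard changes its functional form when a risk factor is left out. Boulitsakis Logothetis, Wood and Liò showed that a log-hazard given by a Kolmogorov-Arnold Network (KAN) with $r$-smooth edges can be estimated at the dimension-free rate $n^{-r/(2r+1)}$, up to a logarithm, provided every input is recorded. We determine the minimax Hellinger rate, up to constants, when $k$ inputs are unrecorded and have an unknown distribution. At depth one or two nothing is lost, for any $k$. At depth three or more, with $d$ recorded covariates and first hidden width $Q$, the rate is $n^{-(2r+\kappa)/(4r+4\kappa)}$ as soon as $\kappa=\min(k,Q,d+1)\ge2$. An explicit logarithmic factor appears exactly when $\min(k,Q)>d+1$. The exponent tends to $1/4$ as $\kappa$ grows, whatever the smoothness. A spline KAN with a nonparametric frailty attains all these rates. We also show that integrating out a single input, whether a covariate or time, can produce a function that no KAN of any size represents with more than $r/2$ derivatives.

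## 1 Introduction

No clinical dataset records everything that determines a patient's prognosis. In survival analysis the omission has a particular cost. Patients with unfavourable hidden characteristics leave the risk set first, so the hazard given the recorded covariates is an average whose weights change with time [3]. Even proportional hazards are generally lost when an independent covariate is dropped [4]. A structural assumption on the hazard is therefore also an assumption about which variables were measured.

Kolmogorov-Arnold Networks (KANs) [2] offer a flexible assumption of this kind. The KAPLAN-HR model of Boulitsakis Logothetis, Wood and Liò [1] writes the log-hazard as a layered composition of sums of univariate functions of the covariates and time. When these functions have $r$ bounded derivatives, their estimator converges at rate $n^{-r/(2r+1)}\sqrt{\log n}$. The exponent is the same for every dimension, width and depth. The authors list the structural assumption among the limitations of their result.

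Suppose that the assumption is exactly right as a description of the disease, but some inputs of the network go unrecorded. One might hope that a deeper or wider KAN absorbs the resulting interactions and time-varying effects, or that some other estimator keeps the dimension-free rate. We show that both hopes fail in general, and we identify the architectures for which the rate survives.

Our contributions are as follows. (i) We find the minimax rate under omitted covariates for every layered architecture, every integer smoothness, and all numbers of recorded and omitted covariates. It changes sharply between depths two and three. (ii) We show that KAPLAN-HR with a nonparametric random offset in its first layer attains this rate. (iii) We prove that smooth KANs are not closed under a single integration, so that neither the marginal hazard nor the survival function of a KAN hazard need be a KAN of comparable smoothness.

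## 2 Preliminaries

Each subject has recorded covariates $X\in[0,1]^d$, omitted covariates $U\in[0,1]^k$, an event time $T$ and a censoring time $C\in[0,1]$, where $d,k\ge1$. The data are $n$ independent copies of $O=(X,Y,\Delta)$, with $Y=\min(T,C)$ and $\Delta=\mathbb 1\{T\le C\}$. We call the law of $(X,C)$ the *design*. It may include administrative censoring.

**Networks.** Fix an integer $r\ge1$ and write $\|\varphi\|_r=\max_{0\le i\le r}\|\varphi^{(i)}\|_\infty$ for $\varphi\in W^{r,\infty}(\mathbb R)$. A KAN of depth $D$ computes
$$z^{(\ell)}_j=\sum_{i}\varphi_{\ell,i,j}\big(z_i^{(\ell-1)}\big),\qquad \ell=1,\dots,D,$$
and has one output node. Fix $D$ and the hidden widths. Let $Q$ be the number of nodes in layer one, so $Q=1$ when $D=1$. Denote by $\mathcal F_r(M)$ the networks of this shape with input $z^{(0)}=(x,t,u)$ and $\|\varphi\|_r\le M$ on every edge.

**Hazard model.** Let $P_0$ be the law of $O$ under the same design and unit hazard. A subject with log-hazard $g(x,t,u)$ contributes the $P_0$-density
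$$p_g(o;u)=\exp\Big(y+\Delta\, g(x,y,u)-\int_0^y e^{g(x,s,u)}ds\Big),\qquad o=(x,y,\Delta).$$
Suppose the law of $U$ given $X=x$ is proportional to $e^{h(x,u)}\pi(du)$. With $\theta=(g,h,\pi)$, the observed data then have density
$$p_\theta(o)=\frac{\int p_g(o;u)\,e^{h(x,u)}\,\pi(du)}{\int e^{h(x,u)}\,\pi(du)}.\tag{1}$$
Given $X=x$, the survival function is $S_\theta(t\mid x)=e^{-t}p_\theta(x,t,0)$ and the event density is $e^{-t}p_\theta(x,t,1)$. The marginal log-hazard is $\bar g_\theta(x,t)=\log\{p_\theta(x,t,1)/p_\theta(x,t,0)\}$. These are the targets of estimation. We do not need $\theta$ itself to be identifiable.

## 3 Methodology

The first layer of a KAN is additive, a fact used in [1] to speed up evaluation. Here it gives
$$z^{(1)}=F(x)+G(t)+v(u)\in\mathbb R^Q .\tag{2}$$
The omitted covariates thus act only through a random offset $v(U)$. For $D=1$, $e^{v(U)}$ is the classical multiplicative frailty.

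Let $\Theta(M)$ be the set of triples $(g,h,\pi)$ in which:

- $\pi$ is any probability measure on $[0,1]^k$;
- $g,h\in\mathcal F_r(M)$;
- $h$ has zero time edges and shares with $g$ the edges leaving $u$.

Independence of $U$ and $X$ is a special case. Any two networks can be made to share these edges by doubling the widths, if $D\ge2$.

The sieve $\Theta_n$ consists of the triples in $\Theta(C_0M)$ whose edges are splines of order $r+1$ with uniform knot spacing $1/J_n$. Here $J_n\ge n^{1/(2r+1)}$, and $C_0\ge1$ is the constant of Lemma 1. The estimator maximises $n^{-1}\sum_i\log p_\theta(O_i)$ over $\Theta_n$. This criterion involves $\pi$ through $2n$ integrals of continuous functions, so by Carathéodory's theorem $2n+1$ atoms suffice. For $D=1$ the procedure is a spline version of the Heckman-Singer estimator [5].

## 4 Theoretical Analysis

Put $\kappa=\min(k,Q,d+1)$ and define $\varepsilon_n$ as follows.

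| Regime | Condition | $\varepsilon_n$ |
|---|---|---|
| I | $D\le2$, or $\min(k,Q)=1$ | $n^{-r/(2r+1)}$ |
| II | $D\ge3$ and $2\le\min(k,Q)\le d+1$ | $n^{-(2r+\kappa)/(4r+4\kappa)}$ |
| III | $D\ge3$ and $\min(k,Q)>d+1$ | $n^{-(2r+\kappa)/(4r+4\kappa)}(\log n)^{\kappa/(4r+4\kappa)}$ |

We use the two losses of [1]. The first is the Hellinger distance $d_H(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2(P_0)}$. The second is given by $\|f\|_{L^2}^2=\mathbb E\int_0^\tau f(X,t)^2dt$, for a fixed $\tau\in(0,1]$.

**Assumptions**

- (A1) $C$ is independent of $(T,U)$ given $X$.
- (A2) For some $\theta^*=(g^*,h^*,\pi^*)\in\Theta(M)$, the hazard of $T$ given $(X,U)$ is $e^{g^*}$ on $[0,1]$, and the law of $U$ given $X$ is proportional to $e^{h^*}\pi^*$.
- (A3) The estimator $\hat\theta_n\in\Theta_n$ is measurable, and its average log-likelihood is within $\varepsilon_n^2$ of the supremum.

Under (A1) and (A2), censoring is independent given $X$ and the marginal log-hazard is bounded, as in [1]. It need not be a KAN. Some restriction on the dependence of $U$ on $X$ is necessary, since otherwise $U$ could be any measurable function of $X$.

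**Theorem 1 (Hellinger rate).** *Under (A1)-(A3), for every design, every $n\ge3$ and every $\xi>0$,*
$$\mathbb P\big(d_H(p_{\hat\theta_n},p_{\theta^*})>\xi\varepsilon_n\big)\le C_1/\xi,$$
*where $C_1$ depends only on $r,M,d,k$ and the architecture.*

Say that *censoring positivity* holds if $\mathbb P(C\ge\tau\mid X)$ is bounded away from zero.

**Corollary 1 (Log-hazard and survival rates).** *Under (A1)-(A3) and censoring positivity,*
$$\|\bar g_{\hat\theta_n}-\bar g_{\theta^*}\|_{L^2}+\|S_{\hat\theta_n}-S_{\theta^*}\|_{L^2}=O_P(\varepsilon_n).$$

Indeed, all the densities (1) are bounded above and below. The part of $d_H$ with $\Delta=1$ therefore controls the $L^2$ error of the event density. Integrating in $t$ controls the survival function, and taking the ratio controls the hazard.

**Theorem 2 (Lower bound).** *Fix $M>0$ and a design that satisfies censoring positivity and gives $X$ a density bounded away from zero. There is $c>0$ such that, for all large $n$,*
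$$\inf_{\hat p}\ \sup_{\theta^*\in\Theta(M)}\mathbb P\big(d_H(\hat p,p_{\theta^*})\ge c\,\varepsilon_n\big)\ge\tfrac12 .$$
*The infimum is over all estimators, and the supremum may be restricted to $U$ independent of $X$. In regime I, and in regime II with $\kappa\le d$, the same bound holds for the loss $\|\hat S-S_{\theta^*}\|_{L^2}$.*

Thus $\varepsilon_n$ is the minimax rate. For $r\ge2$, two omitted covariates are enough to lose a power of $n$ at depth three and width two. For $r=4$ and $D\ge3$ the exponents are:

| $\kappa$ | 1 | 2 | 4 | 8 | 24 | $\to\infty$ |
|---|---|---|---|---|---|---|
| exponent | $4/9$ | $5/12$ | $3/8$ | $1/3$ | $2/7$ | $1/4$ |

At depth two the exponent stays at $4/9$. The distinction concerns architectures in actual use: tuning selected depth three on four of the six clinical datasets in [1].

The last theorem shows that KAN structure can be lost even when the rate is not.

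**Theorem 3 (One integration destroys KAN structure).** *Let $r\ge2$ and $M>0$. There is a KAN $f(x_1,x_2,u)$ of depth three, with hidden widths $2$ and $1$ and with $\|\varphi\|_r\le M$ on every edge, such that*
$$I(x_1,x_2)=\int_0^1e^{f(x_1,x_2,u)}du$$
*is not equal on $[0,1]^2$ to any KAN, of any depth and width, whose edges lie in $W^{s,\infty}$ for an integer $s>r/2$.*

**Corollary 2.** *Let $r\ge2$, $d\ge2$, and let $s>r/2$ be an integer.*

*(i) Omitting one independent uniform covariate from an $r$-smooth KAN log-hazard can give a marginal log-hazard that is not an $s$-smooth KAN.*

*(ii) A fully observed $r$-smooth KAN log-hazard can have a cumulative hazard and a survival function that are not $s$-smooth KANs.*

For (i), take $u$ to be the omitted covariate, so that $\bar g(x,0)=\log I(x_1,x_2)$. For (ii), take $u$ to be time, so that $S(1\mid x)=e^{-I(x_1,x_2)}$. Freezing inputs and appending a smooth edge both preserve $s$-smooth KANs, so Theorem 3 applies. By part (ii), the numerical integration in [1] cannot in general be replaced exactly by a second KAN of comparable smoothness.

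**Proof outline.** Appendix A derives the theorems from three propositions.

1. *Entropy (Proposition 1).* For a fixed network, the numerators in (1) form the convex hull of an $r$-smooth family indexed by the offset. At depth two this family has $r$ derivatives in all offset coordinates simultaneously, and the property survives both exponentials and the time integral in $p_g$. The hull is then smaller than the class of networks. At greater depth its entropy exponent can be as large as $2\kappa/(2r+\kappa)$.
2. *Separated mixtures (Proposition 2).* Three layers can form $J^{-r}\cos(J|z+u|^2)$, where $z$ consists of $\kappa$ observed inputs. Varying $u$ yields about $J^\kappa$ almost orthogonal functions, whose weights are set freely by $\pi$. One further omitted covariate can select among sign patterns, which produces the logarithm.
3. *Local obstruction (Proposition 3).* In a square of side $\rho$ we find $q^W$ points on which each of the $W$ nodes of a KAN takes only $q^{W-1}$ values, up to $O(\rho^2)$. This constrains the output up to $O(\rho^{2s})$. An integral of a KAN can instead imitate any polynomial at amplitude of order $\rho^r$.

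## 5 Related Work

**Frailty and deep survival analysis.** Unobserved heterogeneity is classically modelled by a scalar factor multiplying the hazard [3]. Elbers and Ridder [7] studied its identification. Heckman and Singer [5] estimated its law by the nonparametric likelihood of Kiefer and Wolfowitz [6]. Neural Frailty Machines [8] combine a parametric scalar frailty with neural networks and obtain dimension-dependent rates over Hölder classes. Other theory for deep hazard models [9, 10] and existing KAN survival models [1, 11, 12] place their structure on the hazard given the recorded covariates.

**Compositional models and convex hulls.** Horowitz and Mammen [13] obtained the univariate rate for nested additive regression under smoothness penalties. Schmidt-Hieber [14] treated general compositions, and Liu, Chatzi and Lai [15] treated spline KANs. Ni et al. [16] emphasise that such guarantees are conditional on structure. In the models of [13-15] all inputs are observed.

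The entropy of convex hulls is a classical subject, and we use its methods. The sampling argument in Lemma 2 is Maurey's [17]. The exponent in case (a) of Proposition 1 is due to Siegel and Xu [19], extending Ball and Pajor [18]. We rederive it to obtain uniform constants. Logarithmic factors for polytopes appear in Carl and Pajor [20], and spline expansions for mixed smoothness in Dũng [22]. Packings built from almost orthogonal atoms, and rates approaching $n^{-1/4}$, are familiar for shallow networks [21]. What we add is the determination of which KAN hazards generate large hulls, with matching bounds in every regime.

**Smooth superpositions.** Vitushkin's theorem (see [23]) gives $r$-smooth functions of two variables that are not superpositions of $s$-smooth univariate functions and addition when $s>r/2$. It rests on a comparison of entropies. That comparison cannot give Theorem 3 for $r/2<s\le r$, because the integrals there form a class of entropy $O(\epsilon^{-1/r})$. Ostrowski's differential-algebraic method [24] handles explicit functions, but needs a number of derivatives that grows with the network. Our point configuration adapts the iterated differences used for sums of ridge functions [25].

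## 6 Conclusion

With every risk factor recorded, all KAN hazard architectures share one convergence exponent. With omitted risk factors they separate. Depths one and two keep the univariate rate for any number of omitted covariates. Deeper networks have an exponent governed by $\min(k,Q,d+1)$, which no estimator can improve. In both cases, adding a nonparametric random offset to the first layer gives an optimal estimator.

**Limitations.** Our constants depend on the dimensions and the architecture. As in [1], the estimator is assumed to nearly maximise a non-convex likelihood, and we give no algorithmic guarantee. We report no experiments. Censoring may not depend on the omitted covariates given $X$. For the survival loss with $D\ge3$ and $\min(k,Q)>d$, we do not prove that $\varepsilon_n$ is optimal. We do not claim that the threshold $r/2$ in Theorem 3 is sharp.

## A Proofs

### A.1 Notation

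We write $N(\epsilon,\mathcal F,\|\cdot\|)$ for covering numbers, $\mathbb P_n$ for the empirical measure and $\operatorname{Ham}$ for Hamming distance. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $r,M,d,k$ and the architecture. In lower bounds they may also depend on $\tau$ and the design. An edge specified only on a compact interval is extended to $\mathbb R$ by a smooth cutoff.

### A.2 Setup

Write $\Theta=\Theta(C_0M)$. Over $\Theta$, all node values lie in a fixed bounded interval and $p_\theta\asymp1$. All edges are uniformly Lipschitz. By induction over the layers, changing each edge by at most $\epsilon$ on that interval changes $g$, $h$ and $p_\theta$ by $O(\epsilon)$ in the supremum norm, uniformly in $\pi$.

Put $\gamma=2\kappa/(2r+\kappa)<2$. In regimes I, II and III respectively, let
$$\mathcal E(\epsilon)=\epsilon^{-1/r},\qquad \epsilon^{-\gamma},\qquad \epsilon^{-\gamma}\log^{\gamma/2}(e/\epsilon),\qquad 0<\epsilon\le2.$$
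In regimes II and III we have $\gamma\ge1/r$. In all regimes $\mathcal E$ is decreasing and
$$\mathcal E(\varepsilon_n)\asymp n\varepsilon_n^2,\qquad\int_0^\delta\sqrt{\mathcal E(\epsilon)}\,d\epsilon\lesssim\delta\sqrt{\mathcal E(\delta)}.\tag{3}$$

For bounded $f(x,t)$ define the score $\mathsf s[f](o)=\Delta f(x,y)-\int_0^yf(x,s)ds$. Under $P_0$ this is an integral against the counting-process martingale, so $\|\mathsf s[f]\|^2_{L^2(P_0)}=\mathbb E_0\int_0^Yf(X,t)^2dt$. For a design as in Theorem 2,
$$\|\mathsf s[f]\|^2_{L^2(P_0)}\gtrsim\int_{[0,1]^d\times[0,\tau]}f^2.\tag{4}$$

### A.3 Propositions

**Proposition 1 (Entropy bound).** *Uniformly over probability measures $\mathbb Q$ on the observation space and $\epsilon\in(0,2]$,*
$$\log N\big(\epsilon,\{p_\theta:\theta\in\Theta\},L^2(\mathbb Q)\big)\lesssim\mathcal E(\epsilon).$$

**Proposition 2 (Separated mixtures).** *Let $J$ be a large integer. Put $\omega=1$ in regime II and $\omega=\log J$ in regime III. There are a function $f(x,t,u)$ with $|f|\le1$, integers $m\asymp J^\kappa/\omega$ and $q\ge2$ with $\log q\asymp\omega$, and points $u_{j,l}\in[0,1]^k$ for $j\le m$, $l\le q$, such that:*

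*(i) $af\in\mathcal F_r(M)$ whenever $0<a\le c_*J^{-r}$, where $c_*>0$ does not depend on $J$;*

*(ii) for all $w,w'\in\{1,\dots,q\}^m$,*
$$\int_{[0,1]^d\times[0,\tau]}\Big(\sum_{j=1}^m\big[f(\cdot,u_{j,w_j})-f(\cdot,u_{j,w'_j})\big]\Big)^2\gtrsim\operatorname{Ham}(w,w');$$

*(iii) if $\kappa\le d$, then $f$ does not depend on $t$.*

**Proposition 3 (Local obstruction).** *Fix an integer $s\ge2$. For each integer $W\ge3$ there are a polynomial $H_W$ on $\mathbb R^2$ and constants $\eta_W,C_W>0$ with the following property. Let $\mathcal N$ be a KAN with two inputs, at most $W$ nodes in total, and $\|\varphi\|_s\le W$ on every edge. Then for all $\rho\in(0,1]$, all $\alpha>0$ and all polynomials $P$ of degree at most $r$,*
$$\sup_{y\in[0,1]^2}\big|\mathcal N(\rho y)-P(y)-\alpha H_W(y)\big|\ \ge\ \alpha\eta_W-C_W\rho^{2s}.$$

### A.4 Proof of Theorem 1

Let $P$ be the true law and $m_\theta=\log(p_\theta/p_{\theta^*})$, and abbreviate $d_\theta=d_H(p_\theta,p_{\theta^*})$. Since $p_\theta\asymp1$,
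$$\|m_\theta\|_\infty\lesssim1,\qquad Pm_\theta^2\lesssim d_\theta^2,\qquad d_\theta^2\le-Pm_\theta\lesssim d_\theta^2 .$$

**Step 1 - Sieve approximant.** Replace every edge of $g^*$ and $h^*$ by its quasi-interpolant from Lemma 1, and keep $\pi^*$. This gives $\theta_n\in\Theta_n$ with $d_{\theta_n}\lesssim J_n^{-r}\le\varepsilon_n$. Hence
$$\mathbb E|\mathbb P_nm_{\theta_n}|\lesssim\varepsilon_n^2+\varepsilon_n/\sqrt n\lesssim\varepsilon_n^2.$$
We may assume $\xi\ge2$. By (A3) and Markov's inequality, outside an event of probability $O(\xi^{-2})$,
$$\mathbb P_nm_{\hat\theta_n}\ge-\xi^2\varepsilon_n^2/2.\tag{5}$$

**Step 2 - Modulus of continuity.** We use [26, Thm. 2.1]. For a separable class of functions bounded by one, with $Pf^2<\delta^2<1$, it states that
$$\mathbb E\sup_f\sqrt n\,|(\mathbb P_n-P)f|\lesssim\mathcal J(\delta)\Big(1+\frac{\mathcal J(\delta)}{\delta^2\sqrt n}\Big),$$
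where $\mathcal J(\delta)=\sup_{\mathbb Q}\int_0^\delta\sqrt{1+\log N(\epsilon,\cdot,L^2(\mathbb Q))}\,d\epsilon$.

The class $\{m_\theta\}$ is separable in the supremum norm and is a Lipschitz image of $\{p_\theta\}$. Rescale it by a constant. For $\delta\ge\varepsilon_n$, Proposition 1 and (3) give $\mathcal J(\delta)\lesssim\delta\sqrt n\,\varepsilon_n$. Consequently
$$\mathbb E\sup_{\theta\in\Theta:\ d_\theta\le\delta}|(\mathbb P_n-P)m_\theta|\lesssim\delta\varepsilon_n .\tag{6}$$

**Step 3 - Peeling.** Suppose (5) holds and $2^i\xi\varepsilon_n<d_{\hat\theta_n}\le2^{i+1}\xi\varepsilon_n$ for some $i\ge0$. Then $(\mathbb P_n-P)m_{\hat\theta_n}\ge4^i\xi^2\varepsilon_n^2/2$. By (6) this has probability $O(2^{-i}/\xi)$. Summing over $i$ proves the theorem. $\square$

### A.5 Proof of Theorem 2

Throughout, $U$ is independent of $X$. If $|f|\le1$ and $0<a\le1$, then uniformly
$$p_{af}(o;u)=1+a\,\mathsf s[f(\cdot,u)](o)+R(o;u),\qquad |R|\lesssim a^2.\tag{7}$$
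If $f$ does not depend on $t$, the survival function given $(x,u)$ is
$$e^{-t}\{1-at f(x,u)\}+R'(x,t;u),\qquad|R'|\lesssim a^2.\tag{8}$$

We use Fano's inequality in the following form. Suppose $\mathsf N$ laws each have Kullback-Leibler divergence at most $\mathsf K$ from a common law. Then every rule for identifying one of them from $n$ observations has maximal error probability at least $1-(n\mathsf K+\log2)/\log\mathsf N$.

We also use a packing bound. A Hamming ball of radius $m/8$ in $\{1,\dots,q\}^m$ has at most $2^{0.55m}q^{m/8}\le q^{0.7m}$ points. By greedy selection, any set containing half of all words contains at least $\frac12q^{0.3m}$ words at pairwise distance at least $m/8$.

**Step 1 - Regime I.** Take $J=\lceil n^{1/(2r+1)}\rceil$, $a=c_1J^{-r}$, and a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi|\le1$. For $w\in\{0,1\}^J$ consider the log-hazard $a\sum_{j=0}^{J-1}w_j\chi(Jx_1-j)$.

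For small $c_1$ it belongs to $\mathcal F_r(M)$: use one nonlinear edge followed by a chain of linear edges of small fixed slope. Its law has divergence $O(a^2)$ from $P_0$. By (4), (7) and (8), words at distance at least $J/8$ are separated by $\gtrsim a$ in both losses. Since $na^2\le c_1^2J$, Fano's inequality gives the claim for small $c_1$.

**Step 2 - Mixtures for regimes II and III.** Let $\omega_n=1$ in regime II and $\omega_n=\log n$ in regime III. Apply Proposition 2 with
$$J=\lceil(n\omega_n)^{1/(2r+2\kappa)}\rceil,$$
and put $a=c_1J^{-r}$ with $c_1\le c_*$. Keep the network $g=af$ fixed and set $\pi_w=m^{-1}\sum_j\delta_{u_{j,w_j}}$. Let $p_w$, $R_w$ and $R'_w$ be the $\pi_w$-averages of $p_g$, $R$ and $R'$.

**Step 3 - Controlling the remainders.** The pointwise bound $a^2$ can exceed the separation $a/\sqrt m$ that we seek, so we discard some words. Draw $w$ uniformly. Each of $p_w-1$, $R_w$ and $R'_w$ is then an average of $m$ independent functions, bounded by $O(a)$, $O(a^2)$ and $O(a^2)$ respectively. By Markov's inequality, at least half of all words satisfy
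$$\|p_w-\mathbb E_wp_w\|^2_{L^2(P_0)}\lesssim\frac{a^2}m,\qquad\|R_w-\mathbb E_wR_w\|^2_{L^2(P_0)}+\|R'_w-\mathbb E_wR'_w\|^2_{L^2}\lesssim\frac{a^4}m .\tag{9}$$
The term with $R'$ is included only if $\kappa\le d$. Among these words choose at least $\frac12q^{0.3m}$ at pairwise distance at least $m/8$.

**Step 4 - Separation and information.** For two chosen words, (4), (7), (9) and Proposition 2(ii) give
$$\|p_w-p_{w'}\|_{L^2(P_0)}\ge c\,\frac a{\sqrt m}-O\Big(\frac{a^2}{\sqrt m}\Big)\gtrsim\frac a{\sqrt m}.$$
The densities are bounded, so the same holds for $d_H$. If $\kappa\le d$, using (8) in place of (7) gives the same separation for the survival functions.

By (9), each chosen law has $\chi^2$-divergence, and hence Kullback-Leibler divergence, $O(a^2/m)$ from the law with density $\mathbb E_wp_w$. Moreover
$$\frac{na^2}m\asymp c_1^2\,n\omega_nJ^{-2r-\kappa}\asymp c_1^2J^\kappa\asymp c_1^2\,m\log q .$$
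For small $c_1$ and large $n$, Fano's inequality gives error probability at least $1/2$. Finally $a/\sqrt m\asymp\sqrt{J^\kappa/n}\asymp\varepsilon_n$, and the triangle inequality converts the testing bound into the stated estimation bound. $\square$

### A.6 Proof of Theorem 3

It suffices to treat $s=\lfloor r/2\rfloor+1\ge2$.

**Step 1 - A staircase.** Choose a nondecreasing $C^\infty$ function $\zeta:[0,1]\to[0,1]$ that takes distinct values $\zeta_0,\zeta_1,\dots$ on level sets of positive lengths $\lambda_0,\lambda_1,\dots$. A primitive of a rapidly decreasing sum of separated nonnegative bumps has this property. Put
$$\Psi(x,u)=\tfrac12(x_1+\zeta(u))^2+(x_2+\zeta(u)),\qquad b_i=\tfrac12\zeta_i^2+\zeta_i.$$
For $\chi\in C_c^\infty(\mathbb R)$, as $\rho\to0$ and uniformly in $y\in[0,1]^2$,
$$\int_0^1\chi\Big(\frac{\Psi(\rho y,u)-b_i}\rho\Big)du\longrightarrow\lambda_i\,\chi(\zeta_iy_1+y_2).\tag{10}$$
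Indeed, on $\{\zeta=\zeta_i\}$ the argument equals $\zeta_iy_1+y_2+\rho y_1^2/2$. Elsewhere the integrand vanishes unless $0<|\zeta(u)-\zeta_i|\le C_\chi\rho$, and the measure of this set tends to zero.

**Step 2 - Imitating $H_W$.** By the Vandermonde determinant, a bivariate polynomial of degree $N$ is a sum of univariate polynomials in the forms $\zeta_iy_1+y_2$, $0\le i\le N$. So there are finitely many $\chi_{W,i}\in C_c^\infty(\mathbb R)$ with
$$\sum_i\lambda_i\chi_{W,i}(\zeta_iy_1+y_2)=H_W(y)\quad\text{on }[0,1]^2.$$
Fix a small $c\in(0,1/2)$, and choose $c_W>0$ with $c_W\sum_i\|\chi_{W,i}\|_r\le c2^{-W}$. For a decreasing sequence $\rho_W\le1$, chosen below, set
$$\psi_W(b)=c_W\rho_W^r\sum_i\chi_{W,i}\Big(\frac{b-b_i}{\rho_W}\Big),\qquad\psi=\sum_{W\ge3}\psi_W,\qquad f=\log(1+\psi\circ\Psi).$$
Then $\|\psi\|_r\le c$ and $\|\psi_W\|_\infty\le2^{-W}\rho_W^r$.

The function $f$ is a KAN with first-layer nodes $x_1+\zeta(u)$ and $x_2+\zeta(u)$, and second-layer node $\Psi$. Scale the first-layer nodes and then the second-layer node by small constants, undoing each scaling in the next layer. Then take $c$ small. All edge norms are now at most $M$.

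**Step 3 - Choosing the scales.** We have $I=1+\sum_WI_W$, where $I_W(x)=\int_0^1\psi_W(\Psi(x,u))du$ is $C^\infty$. Put $\alpha_W=c_W\rho_W^r$. Suppose the earlier scales are fixed, and let $\rho_W\to0$. Uniformly in $y\in[0,1]^2$:

- $1+\sum_{W'<W}I_{W'}(\rho_Wy)$ is a polynomial $P_W(y)$ of degree at most $r$, plus $O(\rho_W^{r+1})$, by Taylor's theorem;
- $I_W(\rho_Wy)=\alpha_WH_W(y)+o(\alpha_W)$, by (10);
- $C_W\rho_W^{2s}=o(\alpha_W)$, because $2s>r$.

Choose $\rho_W$ so that these three errors total less than $\alpha_W\eta_W/2$. At the next stage require also $\rho_{W+1}^r<\alpha_W\eta_W/2$, which bounds the contribution of all later terms. For every $W$ we obtain
$$\sup_{y\in[0,1]^2}|I(\rho_Wy)-P_W(y)-\alpha_WH_W(y)|<\alpha_W\eta_W-C_W\rho_W^{2s}.$$
Any KAN with edges in $W^{s,\infty}$ meets the hypotheses of Proposition 3 for some $W$. It therefore cannot equal $I$. $\square$

### A.7 Proofs of propositions

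**Proof of Proposition 1.** On a bounded interval, a ball of $W^{r,\infty}$ has supremum-norm entropy $O(\epsilon^{-1/r})$ [27]. By A.2 it is enough to bound the entropy with $(g,h)$ fixed and $\pi$ varying, uniformly in $(g,h)$.

Put $K(o;u)=p_g(o;u)e^{h(x,u)}$ and $K_\pi=\int K(\cdot;u)\pi(du)$. Then $K_\pi\asymp1$ and $p_\theta(o)=K_\pi(o)/K_\pi(x,0,0)$. Replace $\mathbb Q$ by the average of $\mathbb Q$ and its image under $o\mapsto(x,0,0)$. It then suffices to cover $\mathcal K=\{K_\pi\}$ in $L^2(\mathbb Q)$, for every $\mathbb Q$.

For each $\ell\ge1$ we place all the functions $K(\cdot;u)$ in a set $V+\sum_{j\ge0}\operatorname{conv}\mathcal D_j$ as in Lemma 2, with parameters $(p_\ell,R_\ell,\omega_\ell)$. Such a set is closed and convex, so it contains $\mathcal K$. There are three constructions.

*(a) Smoothness in the omitted variables ($D\ge3$).* Let $\kappa_0=\min(k,Q)$. Parametrise $K$ by $u$ if $k\le Q$, and by the offset $v(u)$ of (2) otherwise. The parameter ranges over a bounded subset of $\mathbb R^{\kappa_0}$. By the chain rule, $K(o;\cdot)$ has bounded $W^{r,\infty}(\mathbb R^{\kappa_0})$ norm, uniformly in $o$.

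Expand it by Lemma 1(ii). Level $j$ is a convex combination of $O(2^{j\kappa_0})$ coefficient functions of $o$, each of size $O(2^{-jr})$. Let $V$ be spanned by the coefficient functions of levels below $\ell$, and let $\mathcal D_j$ consist of those of level $\ell+j$. This gives
$$p_\ell\asymp2^{\ell\kappa_0},\qquad R_\ell\asymp2^{-\ell r},\qquad\omega_\ell\asymp1.$$

*(b) Mixed smoothness ($D\le2$).* As a function of the offset $v\in\mathbb R^Q$,
$$g=\sum_{i=1}^Q\varphi_i\big(F_i(x)+G_i(t)+v_i\big),$$
and $h$ has the same form. For $D=1$, take $\varphi_1$ equal to the identity on the relevant range.

Each summand involves one coordinate of $v$. Hence $g$ and $h$ are bounded in the norm
$$\|f\|_{\rm mix}=\max_{\alpha\in\{0,\dots,r\}^Q}\|\partial_v^\alpha f\|_\infty .$$
By Leibniz's rule $\|ff'\|_{\rm mix}\lesssim\|f\|_{\rm mix}\|f'\|_{\rm mix}$. Boundedness in this norm is therefore preserved by exponentiation. It is also preserved by integration over time. Thus $\|K(o;\cdot)\|_{\rm mix}\lesssim1$, uniformly in $o$.

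Expand $K(o;\cdot)$ by Lemma 1(iii), and group the multi-levels $\mathbf j$ by their sum $j$. There are at most $(j+1)^Q$ multi-levels in group $j$. After multiplying its coefficient functions by this number of multi-levels, the group is a convex combination of $O((j+1)^Q2^j)$ functions of size $O((j+1)^Q2^{-jr})$. Defining $V$ and $\mathcal D_j$ as in (a) gives
$$p_\ell\asymp\ell^Q2^\ell,\qquad R_\ell\asymp\ell^Q2^{-\ell r},\qquad\omega_\ell\asymp1.$$

*(c) Smoothness in the observed variables.* For fixed $\Delta$ and $u$, $K$ has bounded $W^{r,\infty}$ norm in $(x,y)$. Let $V$ consist of the functions that, for each $\Delta$, are piecewise polynomials of degree less than $r$ on dyadic cubes of side $2^{-\ell}$. Let $e(u)$ be the residual of $K(\cdot;u)$ after orthogonal projection onto $V$. Then $\|e(u)\|\lesssim2^{-\ell r}$ and $\|e(u)-e(u')\|\lesssim|u-u'|$.

Let $u^{(j)}$ be a point nearest to $u$ in the grid of mesh $2^{-\ell r-j}$. Write
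$$e(u)=e(u^{(0)})+\sum_{j\ge1}\big[e(u^{(j)})-e(u^{(j-1)})\big],$$
and let $\mathcal D_j$ be the set of possible $j$-th terms. It has $e^{O(\ell+j)}$ elements, each of norm $O(2^{-\ell r-j})$. Hence
$$p_\ell\asymp2^{\ell(d+1)},\qquad R_\ell\asymp2^{-\ell r},\qquad\omega_\ell\asymp\ell.$$

*From translates to balls.* Put $\epsilon_\ell=9R_\ell\sqrt{\omega_\ell/p_\ell}$, and let $\epsilon_0$ be a constant bounding the norms in $\mathcal K$. In all three cases $\epsilon_{\ell-1}\asymp\epsilon_\ell\to0$ and $\sum_{i\le\ell}p_i\lesssim p_\ell$.

By Lemma 2, $\mathcal K$ lies within $\epsilon_\ell$ of $e^{O(p_\ell)}$ affine spaces of dimension at most $p_\ell$. In each of them, a ball of radius $2\epsilon_{\ell-1}+\epsilon_\ell$ is covered by $e^{O(p_\ell)}$ balls of radius $\epsilon_\ell$. Therefore
$$\log N(2\epsilon_\ell,\mathcal K)\le\log N(2\epsilon_{\ell-1},\mathcal K)+O(p_\ell),$$
and so $\log N(2\epsilon_\ell,\mathcal K)\lesssim p_\ell$. It remains to read off the three bounds.

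- In (a), $\epsilon_\ell\asymp p_\ell^{-r/\kappa_0-1/2}$. This settles regime II, and regime I when $D\ge3$.
- In (b), $\epsilon_\ell\asymp\ell^{Q/2}2^{-\ell(r+1/2)}$, so $p_\ell\lesssim\epsilon_\ell^{-1/r}$. This settles the rest of regime I.
- In (c), $\epsilon_\ell\asymp p_\ell^{-r/(d+1)-1/2}\sqrt{\ell}$ with $\ell\asymp\log p_\ell$. This settles regime III. $\square$

**Proof of Proposition 2.** Let $z$ denote the first $\kappa\ge2$ coordinates of $(x_1,\dots,x_d,t)$. We use the constant $A$, the grid points $u^i$, the phases $\Phi_i$ and the cutoffs $\chi_b$ of Lemma 3. Unused coordinates of $u$ are set to zero.

*Regime II.* Take $B=1$ and
$$f=\cos\Big(AJ\sum_{\nu\le\kappa}(z_\nu+u_\nu)^2\Big).$$
Arrange the grid points in $m\asymp J^\kappa$ disjoint pairs $(u_{j,1},u_{j,2})$, so $q=2$. The function in (ii) is a combination of the $\cos\Phi_i$ with exactly $2\operatorname{Ham}(w,w')$ nonzero coefficients, each $\pm1$. Lemma 3 gives (ii).

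*Regime III.* Now $k,Q\ge\kappa+1$. Take $B=\lfloor J^{1/(3r)}\rfloor$. By the restricted isometry property of random sign matrices [28, Thm. 5.2], there are an integer $s_0\asymp B/\log B$ and signs $\sigma_{bl}$, for $0\le b<B$ and $0\le l<B^2$, such that
$$\frac1B\sum_b\Big(\sum_l\sigma_{bl}\beta_l\Big)^2\ge\frac12\sum_l\beta_l^2\tag{11}$$
whenever $\beta$ has at most $2s_0$ nonzero entries.

Choose $\psi$ with $\|\psi\|_r\lesssim1$ that equals $\arccos\sigma_{bl}$ on $[Bl+b+\tau/2,\ Bl+b+\tau]$ for all $b,l$. This is possible because these intervals are at least $1/2$ apart. Put
$$f=\cos\Big(AJ\sum_{\nu\le\kappa}(z_\nu+u_\nu)^2+\psi(Bz_1+B^3u_{\kappa+1})\Big).$$
At $u=(u^i,l/B^2)$ we have $f=\sigma_{bl}\cos\Phi_i$ on the support of $\chi_b$.

Index the positions of a word by pairs $(i,j')$ with $0\le j'<s_0$. The $q=B$ points available at position $(i,j')$ are $(u^i,l/B^2)$ with $j'B\le l<(j'+1)B$. Thus $m\asymp s_0J^\kappa/B\asymp J^\kappa/\log J$ and $\log q\asymp\log J$.

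The function $f_{w,w'}$ in (ii) has coefficients $\beta_{il}\in\{0,\pm1\}$. At most $2s_0$ are nonzero for each $i$, and $\sum\beta_{il}^2=2\operatorname{Ham}(w,w')$. By Lemma 3 and (11),
$$\int f_{w,w'}^2\gtrsim\sum_b\int\chi_bf_{w,w'}^2\,dz\gtrsim\frac1B\sum_b\sum_i\Big(\sum_l\sigma_{bl}\beta_{il}\Big)^2\ge\operatorname{Ham}(w,w').$$

*Network representation.* Use the following layers, with all other edges zero.

- Layer one has nodes $c'(z_\nu+u_\nu)$ for $\nu\le\kappa$. In regime III it also has the node $c'(z_1/B^2+u_{\kappa+1})$.
- Layer two sums these into one node through the edges $y\mapsto c''(y/c')^2$ and, for the extra node, $y\mapsto c''(AJ)^{-1}\psi(B^3y/c')$.
- Layer three applies $y\mapsto a\,(c')^{3-D}\cos(AJy/c'')$.
- Each later layer applies $y\mapsto c'y$ on $[-1,1]$.

Since $B^{3r}\le J$, choosing $c'$, then $c''$, then $c_*$ small makes all edge norms at most $M$, for every $J$. This proves (i). Part (iii) holds by the choice of $z$. $\square$

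**Proof of Proposition 3.** Fix an integer $q$ so large that
$$sW^2q^{W-1}+W+2+(r+1)^2<q^W.\tag{12}$$

*Step 1 - A configuration adapted to the network.* List the node functions of $\mathcal N$, inputs included, as $a_1,\dots,a_W$, padding with zeros. As $s\ge2$, their gradients are Lipschitz with a constant depending only on $W$. Choose unit vectors $e_\nu\perp\nabla a_\nu(0)$ in $\mathbb R^2$, and write $e=(e_\nu)\in(\mathbb S^1)^W$. For $\mathbf n\in\{0,\dots,q-1\}^W$ put
$$y_{\mathbf n}(e)=(\tfrac12,\tfrac12)+\sum_{\nu=1}^Wn_\nu(4q)^{-\nu}e_\nu.$$
Since $(q-1)\sum_{\nu\ge1}(4q)^{-\nu}<1/4$, these $q^W$ points lie in $[0,1]^2$ and are distinct, for every $e$.

Let $\mathbf n^\nu$ be $\mathbf n$ with its $\nu$-th entry set to zero. The difference $y_{\mathbf n}-y_{\mathbf n^\nu}$ is orthogonal to $\nabla a_\nu(0)$, so
$$|a_\nu(\rho y_{\mathbf n})-a_\nu(\rho y_{\mathbf n^\nu})|\le C_W\rho^2.\tag{13}$$

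*Step 2 - Few parameters.* When evaluating the network at $\rho y_{\mathbf n}$, replace each edge leaving node $\nu$ by its Taylor polynomial of degree $s-1$ at $a_\nu(\rho y_{\mathbf n^\nu})$. Call the resulting output $\tilde{\mathcal N}_{\mathbf n}$.

By (13), each Taylor polynomial has error at most $C_W\rho^{2s}$ at the true node value. These polynomials are uniformly Lipschitz on bounded sets. Induction over the layers gives, after enlarging $C_W$,
$$|\tilde{\mathcal N}_{\mathbf n}-\mathcal N(\rho y_{\mathbf n})|\le C_W\rho^{2s}.\tag{14}$$

Each of the at most $W^2$ edges contributes only $q^{W-1}$ Taylor polynomials, with $s$ monomial coefficients each. For a given architecture, the point
$$\Big(e,\ \big(\alpha^{-1}[\tilde{\mathcal N}_{\mathbf n}-P(y_{\mathbf n})]\big)_{\mathbf n}\Big)\in(\mathbb S^1)^W\times\mathbb R^{q^W}\tag{15}$$
is a polynomial function of these coefficients, of $e$, $\rho$ and $\alpha^{-1}$, and of the coefficients of $P$. There are finitely many architectures.

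Polynomial images and closures of semialgebraic sets are semialgebraic and have no larger dimension [29, Ch. 2]. By (12), all points (15) therefore lie in one closed semialgebraic set $\Sigma\subset(\mathbb S^1)^W\times\mathbb R^{q^W}$ of dimension less than $q^W$. This set does not depend on $\mathcal N,\rho,\alpha$ or $P$.

*Step 3 - A polynomial avoiding $\Sigma$.* Let $\mathcal P$ be the space of bivariate polynomials of degree at most $q^W$, and put
$$\operatorname{ev}(e,H)=\big(e,(H(y_{\mathbf n}(e)))_{\mathbf n}\big).$$
Elements of $\mathcal P$ interpolate arbitrary values at $q^W$ distinct points. So every fibre of $\operatorname{ev}$ has dimension $\dim\mathcal P-q^W$, and $\operatorname{ev}^{-1}(\Sigma)$ has dimension less than $\dim\mathcal P$. Its projection to $\mathcal P$ misses some polynomial $H_W$.

The compact set $\operatorname{ev}((\mathbb S^1)^W\times\{H_W\})$ is disjoint from the closed set $\Sigma$. Let $\eta_W>0$ be their distance in the maximum norm. By (15), some $\mathbf n$ satisfies
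$$|\tilde{\mathcal N}_{\mathbf n}-P(y_{\mathbf n})-\alpha H_W(y_{\mathbf n})|\ge\alpha\eta_W.$$
Together with (14), this proves the proposition. $\square$

### A.8 Technical Lemmas

**Lemma 1 (Spline expansions).** *All splines below have order $r+1$.*

*(i) There are a constant $C_0=C_0(r)$ and linear maps $\mathcal Q_J$ into the splines with knots $J^{-1}\mathbb Z$ such that*
$$\|\varphi-\mathcal Q_J\varphi\|_\infty\le C_0J^{-r}\|\varphi\|_r,\qquad\|\mathcal Q_J\varphi\|_r\le C_0\|\varphi\|_r.$$

*(ii) Every $f\in W^{r,\infty}(\mathbb R^{\kappa_0})$ equals $\sum_{j\ge0}\sum_ia_{ji}(f)B_{ji}$, where $B_{ji}$ are the tensor-product B-splines of mesh $2^{-j}$ and $|a_{ji}(f)|\lesssim2^{-jr}\|f\|_{W^{r,\infty}}$.*

*(iii) Every $f$ on $\mathbb R^Q$ with $\|f\|_{\rm mix}<\infty$ equals $\sum_{\mathbf j}\sum_ia_{\mathbf ji}(f)B_{\mathbf ji}$, where $B_{\mathbf ji}$ has mesh $2^{-j_\nu}$ in coordinate $\nu$ and $|a_{\mathbf ji}(f)|\lesssim2^{-r\sum_\nu j_\nu}\|f\|_{\rm mix}$.*

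*The coefficients are finite linear combinations of values of $f$. At each level or multi-level, the B-splines are nonnegative and sum to one.*

*Proof.* Part (i) is the standard estimate for local quasi-interpolants [30, Ch. 6]. These can be chosen to use point values only and to be uniformly bounded in the supremum norm.

Write $\varphi=\mathcal Q_1\varphi+\sum_{j\ge1}(\mathcal Q_{2^j}-\mathcal Q_{2^{j-1}})\varphi$. The spline spaces are nested, so the $j$-th term is a spline of mesh $2^{-j}$ and size $O(2^{-jr}\|\varphi\|_r)$. By stability of the B-spline basis, its coefficients obey the same bound.

For (ii), repeat this with $\mathcal Q_{2^j}^{\otimes\kappa_0}$, whose error is bounded by telescoping over the coordinates. For (iii), apply the univariate expansion in each coordinate in turn, as in [22]. The coefficient bounds multiply for smooth $f$, and mollification gives the general case. $\square$

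**Lemma 2 (Convex hulls).** *Let $V$ be a subspace of dimension at most $p$ in a Hilbert space, where $p\ge1$, and let $\omega\ge1$. For $j\ge0$ let $\mathcal D_j$ be a set of at most $pe^{\omega(j+1)}$ vectors, each of norm at most $R2^{-j/2}$. Then $V+\sum_j\operatorname{conv}\mathcal D_j$ lies within distance $9R\sqrt{\omega/p}$ of a union of $e^{O(p)}$ translates of $V$. The implied constant is absolute.*

*Proof.* Put $\mu_j=(p/\omega)2^{-j/2}$ and $m_j=\lfloor\mu_j\rfloor$. Suppose $m_j\ge1$. Given a point of $\operatorname{conv}\mathcal D_j$, sample $m_j$ elements independently according to its weights. The mean squared error of their average is at most $R^22^{-j}/m_j$, so some such average is that close. If $m_j=0$, approximate the point by zero.

In both cases the error is at most $R2^{-j/2}\sqrt{2/\mu_j}$. These errors sum to at most $9R\sqrt{\omega/p}$.

For $m_j\ge1$, the logarithm of the number of possible averages is at most
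$$m_j\log\{e(1+|\mathcal D_j|/m_j)\}\lesssim\mu_j\,\omega(j+1)=p(j+1)2^{-j/2}.$$
The sum over $j$ is $O(p)$. $\square$

**Lemma 3 (Almost orthogonal chirps).** *Let $\kappa\ge2$, and fix a nonzero $\chi\in C_c^\infty((\tau/2,\tau)^\kappa)$ with $0\le\chi\le1$. For integers $1\le B\le J$ and $0\le b<B$, put $\chi_b(z)=\chi(Bz_1-b,z_2,\dots,z_\kappa)$. These functions have disjoint supports in $[0,1]\times[0,\tau]^{\kappa-1}$. Let $i$ range over the $\asymp J^\kappa/B$ integer vectors for which*
$$u^i=(Bi_1,i_2,\dots,i_\kappa)/J\in[0,1]^\kappa,$$
*and put $\Phi_i(z)=AJ|z+u^i|^2$. There is a constant $A\ge1$ such that, for all large $J$, all $B$ and $b$, and all real $\beta_i$,*
$$\int\chi_b\Big(\sum_i\beta_i\cos\Phi_i\Big)^2dz\gtrsim\frac1B\sum_i\beta_i^2 .$$

*Proof.* Substitute $y=(Bz_1-b,z_2,\dots,z_\kappa)$, which produces the factor $1/B$. The Gram matrix has entries
$$\tfrac12\int\chi(y)\cos(\Phi_i-\Phi_{i'})\,dy+\tfrac12\int\chi(y)\cos(\Phi_i+\Phi_{i'})\,dy .$$

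The phase $\Phi_i-\Phi_{i'}$ is affine in $y$, with gradient $2A(i-i')$. So the first term equals $\frac12\int\chi$ if $i=i'$, and is $O((A|i-i'|)^{-\kappa-1})$ otherwise.

As a function of $y_\kappa$, the phase $\Phi_i+\Phi_{i'}$ is $AJ$ times a quadratic with bounded derivatives. Its first derivative is at least $2\tau$ on the support of $\chi$. Integrating by parts $\kappa+1$ times in $y_\kappa$ bounds the second term by $O(J^{-\kappa-1})$.

The Gram matrix thus differs from $\frac12\int\chi$ times the identity by a symmetric matrix with absolute row sums $O(A^{-\kappa-1}+J^{-1})$. Taking $A$ and $J$ large completes the proof. $\square$
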